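# A Statistical Perspective on Reverse-KL Inverse Reinforcement Learning: Doubly Exponential Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Function-space reward updates solve Inverse Reinforcement Learning (IRL) by moving towards the optimum of an entropy-regularised reverse-KL objective. Their convergence theory takes the expert's occupancy as given. We determine how well this optimum can be approached from $N$ demonstrations. For discount factors $\gamma\ge0.9$, the minimax saddle point residual is of order $(\log N)^{-\alpha}$, where $\alpha$ solves $\alpha(1+\alpha)^{-1-1/\alpha}=1-\gamma$, so that $\alpha\approx e(1-\gamma)$. In particular, a fixed accuracy can require a number of demonstrations that is doubly exponential in the horizon. The lower bound holds for every algorithm, with known dynamics, two actions, $O(\log\log N)$ states, and an expert that can be queried at every state. It also holds in squared Hellinger distance, a bounded loss. A matching upper bound shows that the exponent is exact.

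## 1 Introduction

IRL seeks a reward that explains an expert's behaviour. One formulation maximises causal entropy (Ziebart et al., 2010) minus $\beta$ times the reverse KL divergence between the agent's occupancy and the expert's occupancy $\rho_E$ (Arenz et al., 2016). Diwan, Peters and Arenz (2026) interpret the associated reward update as a step towards the optimal occupancy $\rho^\star$. Given $\rho_E$, they bound the saddle point residual after $T$ iterations by a constant plus $O(1/\sqrt T)$. They argue that demonstrations approximately reveal the geometry around $\rho^\star$. They leave open how far the residual can be reduced, and they do not treat finite data.

We study these two questions together, starting from an observation:

> *At a state that the agent visits more often than the expert, it pays to leave through an action that the expert takes even more rarely. Repeating this multiplies the log-density ratio at almost no cost. The optimum therefore depends on actions that no feasible dataset contains.*

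The effect comes from combining the two terms of the objective. The entropy term alone needs no data, and the KL term alone can be minimised at rate $1/N$ (Appendix A).

**Original Contributions.** Write $H=1/(1-\gamma)$.

- In Section 3, we construct two experts that differ by $\exp(-e^{\Omega(H)})$, yet whose optimal policies differ by a constant at an initial state. A refinement turns a difference of $\eta$ into a squared Hellinger distance of order $(\log(1/\eta))^{-\alpha}$.
- In Section 4, we show that no MDP has a worse exponent.
- In Section 6, we prove matching bounds on the residual attainable from $N$ demonstrations. For $\gamma=0.99$, the exponent is $\alpha\approx0.028$.

## 2 Background

**Notation.** For nonnegative vectors, $\mathrm{KL}(p\|q)=\sum p\log(p/q)$ and $h^2(p,q)=\sum(\sqrt p-\sqrt q)^2$. For probability vectors, $h^2$ is at most $\mathrm{KL}$ and at most the $\ell_1$ distance. The letter $C$ denotes absolute constants, which may change between occurrences.

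**Preliminaries.** The MDP has $S$ states, all reachable, $A\ge2$ actions, initial distribution $\mu_0$, dynamics $\mathcal P$ and discount $\gamma$. The occupancy of a policy is $\rho(s,a)=(1-\gamma)\sum_t\gamma^t\Pr(s_t=s,a_t=a)$. Occupancies form the polytope $\varrho$ of nonnegative solutions to the flow constraints
$$\rho(s):=\sum_a\rho(s,a)=(1-\gamma)\mu_0(s)+\gamma\sum_x\mathcal P(s|x)\rho(x),$$
where $x$ ranges over state-action pairs. Every $\rho\in\varrho$ is realised by the stationary policy $\rho(s,a)/\rho(s)$. The causal entropy $\mathcal H(\rho)=-\sum\rho(s,a)\log(\rho(s,a)/\rho(s))$ is concave (Ho and Ermon, 2016).

**Reverse-KL IRL.** For a nonnegative target $\nu$, let
$$\mathcal J_\nu(\rho)=\mathcal H(\rho)-\beta\,\mathrm{KL}(\rho\|\nu).$$
The objective of Diwan et al. is $\mathcal J=\mathcal J_{\rho_E}$. We write $\rho^\star$ for its maximiser and $\mathcal J^\star$ for its maximum. Its dual is
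$$\mathcal G(r)=\max_{\rho\in\varrho}\{\langle\rho,r\rangle+\mathcal H(\rho)\}+\beta\log\langle\rho_E,e^{-r/\beta}\rangle .$$
The saddle point residual is $\mathrm{SPR}(r,\rho)=\mathcal G(r)-\mathcal J(\rho)$.

**Fact 2.1 (Growth).** *If $\mathcal J_\nu$ is finite somewhere on $\varrho$, it has a unique maximiser $\rho^\star_\nu$, and*
$$\mathcal J_\nu(\rho_\nu^\star)-\mathcal J_\nu(\rho)\ge\beta\,\mathrm{KL}(\rho\|\rho_\nu^\star)\quad\text{for all }\rho\in\varrho.\tag{1}$$
*Moreover, $\mathcal J^\star\le\log A$, $\;\beta\,\mathrm{KL}(\rho^\star\|\rho_E)\le\log A$, and*
$$\mathrm{SPR}(r,\rho)\ge\mathcal J^\star-\mathcal J(\rho)\ge\beta h^2(\rho,\rho^\star).\tag{2}$$

## 3 Instability of the Optimal Occupancy

Both of our examples are *chains*. A chain has decision states $s_0,\dots,s_n$, absorbing states $z_0,\dots,z_{n+1}$, and one more absorbing state, called the *pool*. It starts at $s_0$ with probability $\kappa$ and in the pool otherwise. There are two actions. At $s_k$:

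- *stop* leads to $z_k$;
- *go* leads to $s_{k+1}$ with probability $p_k$ and to the pool otherwise, where $s_{n+1}:=z_{n+1}$.

**Proposition 3.1 (An Unseen Action Changes the First Decision).** *For all $\beta,\varepsilon>0$ there is $c>0$ such that the following holds for every $H\ge1/c$. There are a chain with at most $H$ states and two experts that differ only at $s_n$, by at most $\exp(-e^{cH})$. The two optimal policies play go at $s_0$ with probabilities within $\varepsilon$ of*
$$\frac{2^{1/\beta}-1}{2^{1/\beta}+1}\qquad\text{and}\qquad0,$$
*respectively.*

For $\beta=1$, these probabilities are $1/3$ and $0$. We now quantify the effect.

### 3.1 Assumptions

**Assumption 3.2 (Parameter Range).** In the rest of the paper, $\gamma\ge0.9$ and $\beta\ge1$.

**Fact 3.3 (Critical Exponent).** *There is a unique $\alpha>0$ with*
$$\max_{0\le v\le1}v(1-v^\alpha)=1-\gamma.\tag{3}$$
*Put $\lambda=(1+\alpha)^{1/\alpha}$ and $\vartheta=\lambda^{-1-\alpha}$. Then $\alpha<1/3$, $\;2.37<\lambda<e$, $\;\lambda/H<1/4$, and*
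$$e<\alpha H=1/\vartheta<3.2,\qquad \lambda/H+\vartheta\lambda=1.\tag{4}$$

### 3.2 Amplification Analysis

We first explain the exponent informally. Suppose the agent reaches $s_k$ with log-density ratio $t$. Stopping costs $\beta t$ per step for $H$ steps. Going raises the log-ratio to $\lambda t$, which is paid for one step, and leads to the same choice one level deeper with discounted probability $\vartheta$. The two options balance when $\lambda/H+\vartheta\lambda=1$.

Level $k$ then carries a fraction $(1-\lambda/H)^k$ of the cost, although the expert reaches it with probability about $\exp(-\lambda^k)$. The most harmful choice of $\lambda$ makes this fraction $(\lambda^k)^{-\alpha}$.

**Theorem 3.4 (Instability).** *For every $T\ge C\log(2\beta)$, there are a chain with at most $C\log(\beta T)$ states and two fully supported experts with the following properties. The experts differ only at $s_n$, where both play go with probability at most $e^{-T}$. Their optimal occupancies $\rho^\star$ and $\rho'$ satisfy*
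$$h^2(\rho^\star,\rho')\ge(2\beta)^{-C}\,T^{-\alpha}.$$

These instances satisfy the exponential-family assumption of Diwan et al. (Assumption 3.1) with indicator features. Thus the instability does not come from misspecification.

## 4 Policy Search over Approximate Experts

We next bound the damage caused by optimising against an inexact target.

### 4.1 Assumptions & Remarks

**Assumption 4.1 ($\eta$-Surrogate).** There are weights $\underline\pi(a|s)\ge0$, with $1-\eta\le\sum_a\underline\pi(a|s)\le1$ at every state, such that the target $\nu$ satisfies
$$\nu(s,a)=\underline\pi(a|s)\,\nu_{\rm in}(s),\qquad\nu_{\rm in}(s)=(1-\gamma)\mu_0(s)+\gamma\sum_x\mathcal P(s|x)\nu(x).$$
In addition, $\sum_x(\rho_E(x)-\nu(x))_+\le\eta$.

Every occupancy within $\ell_1$ distance $\eta$ of $\rho_E$ is an $\eta$-surrogate. Allowing missing mass also admits lower confidence bounds on the expert's policy. Define
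$$\Lambda=\log(\beta HA),\qquad\omega(\eta)=\log A\cdot\left(\frac{\Lambda}{\log(1/\eta)}\right)^{\alpha}.$$
By (4), $\Lambda^\alpha$ is bounded uniformly in $\gamma$ for fixed $\beta$ and $A$.

### 4.2 Truncation Analysis

**Lemma 4.2 (Truncation).** *If $\nu$ is an $\eta$-surrogate and $\eta\le e^{-12\Lambda}$, then some $\tilde\rho\in\varrho$ satisfies*
$$\mathcal J^\star-\mathcal J_\nu(\tilde\rho)+\beta h^2(\tilde\rho,\rho^\star)\le C\omega(\eta).$$

The proof follows the optimal policy until the log-density ratio is about to cross a threshold, and imitates the surrogate from then on. This saves the cost of all larger ratios, but incurs the current ratio for $H$ steps. When we average over thresholds, (3) is precisely the condition under which the saving covers the new cost.

**Theorem 4.3 (Stability).** *Let a second expert satisfy $\|\rho_{E'}-\rho_E\|_1\le\eta\le e^{-12\Lambda}$, with optimal occupancy $\rho'$ and optimal value $\mathcal J'^\star$. Then*
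$$|\mathcal J^\star-\mathcal J'^\star|+\tfrac\beta2h^2(\rho^\star,\rho')\le C\omega(\eta).$$

Together, Theorems 3.4 and 4.3 show that *the map from the expert to the optimal occupancy has a logarithmic modulus of continuity, whose exponent depends only on the discount factor.*

## 5 Related Work

Before turning these results into rates, we place them among earlier guarantees.

**Sample Complexity of Imitation and IRL.** Rajaraman et al. (2020) and Foster et al. (2024) obtain polynomial rates for imitation. Schlaginhaufen and Kamgarpour (2026) prove $O(1/N)$ rates for entropy-regularised min-max IRL with bounded linear rewards, and a local minimax lower bound of order $1/N$. Zhou et al. (2026) obtain an $\tilde O(1/N)$ demonstration term for a saddle point gap with bounded, quadratically penalised rewards. These are the closest guarantees to ours. Our lower bound shows that they have no uniform polynomial counterpart for the reverse-KL relaxation.

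**Rare Events under Reverse KL.** KL divergence cannot be estimated uniformly without a bound on density ratios (Bu et al., 2018). Rudner et al. (2021) and Kwa et al. (2024) describe failures of KL regularisation caused by narrow reference policies and heavy-tailed rewards, respectively. Liu et al. (2026) give minimax rates for trajectory-level reverse-KL distillation under moment or likelihood-ratio bounds. In our setting there is no external reward, and the optimisation itself produces the heavy tail. To our knowledge, neither a minimax rate nor a superpolynomial lower bound on demonstrations was known for this objective.

Several of our tools are standard. We pass from a modulus of continuity to a minimax rate by Le Cam's two-point method (see Donoho and Liu, 1991). We use pessimism as in offline RL (Jin et al., 2021), and the contraction of KL under the flow constraints as in Bas-Serrano et al. (2021). Integrating a stopping-time bound over thresholds is the device behind Doob's $L^p$ inequality.

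## 6 Convergence Analysis

We now study convergence in the number of demonstrations.

**Assumption 6.1 (Data).** The learner knows the MDP and $\beta$. It receives $N$ independent, complete expert trajectories. It also receives $N$ independent expert actions at every state.

The per-state samples remove a trivial obstruction. Without them, a wrong guess at an unvisited state can make the reverse KL infinite.

**Theorem 6.2 (Lower Bound).** *For every $N\ge3$, there are a two-action MDP with at most $C(\log(2\beta)+\log\log N)$ states and two fully supported experts with the following property. For any learner, possibly randomised, there is one of the two experts under which its output $(\hat r,\hat\rho)$ satisfies*
$$\mathrm{SPR}(\hat r,\hat\rho)\ge\beta h^2(\hat\rho,\rho^\star)\ge(2\beta)^{-C}(\log N)^{-\alpha}$$
*with probability at least $1/3$.*

**Theorem 6.3 (Upper Bound).** *There is a learner such that, for every MDP, every expert and every $N\ge(\beta HSA)^C$, with probability at least $1-1/N$,*
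$$\mathrm{SPR}(\hat r,\hat\rho)\le C\log A\left(\frac{\log(\beta HA)}{\log N}\right)^{\alpha}.$$
*The same bound on $\beta h^2(\hat\rho,\rho^\star)$ is attainable from the trajectories alone.*

**Corollary 6.4 (Minimax SPR).** *Fix $\beta$. There is an absolute $c>0$ such that, for $N\ge(\beta H)^C$ and two-action MDPs with at most $N^c$ states, the smallest residual that can be guaranteed with probability $3/4$ is*
$$\Theta\big((\log N)^{-\alpha}\big),$$
*with constants independent of $\gamma$. For every $N\le\exp(e^{H})$, no learner can guarantee a residual below $(2\beta)^{-C}$ with that probability, even on MDPs with $O(H+\log\beta)$ states.*

## 7 Discussion & Limitations

Theorem 6.6 of Diwan et al. controls optimisation error when $\rho_E$ is exact. Our results bound what any improvement of it can achieve from data. A residual of order $(\log N)^{-\alpha}$ remains in the worst case, whatever preconditioner, density-ratio estimator or number of iterations is used. The expert's occupancy does approximate $\rho^\star$, to within $\log A/\beta$ in KL, but demonstrations can remove the remaining error only very slowly. Changing the divergence slightly restores a polynomial rate (Appendix A).

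The result has several limitations. It is a minimax statement, so the hard instance depends on $N$. That instance has an action of probability below $1/N$, and the constants in the regularity assumptions of Diwan et al. are not uniform along the family. We make no claim about their residual when $\rho_E$ is known. Our bounds match in $N$ and $\gamma$, but differ by a polynomial in $\beta$, and we have not optimised the absolute constants. Finally, the lower bound concerns this objective and its optimum. It does not say that imitating the expert is hard.

## A Extended Discussion

**Removing the Entropy.** Let $\hat\pi$ be the empirical policy from the per-state samples, with occupancy $\hat\rho$. The chain rule and the log-sum inequality give
$$\mathrm{KL}(\hat\rho\|\rho_E)\le\sum_s\hat\rho(s)\,\mathrm{KL}(\hat\pi(\cdot|s)\|\pi_E(\cdot|s))+\gamma\,\mathrm{KL}(\hat\rho\|\rho_E).$$
Each policy divergence has mean at most $A/N$, because $\mathrm{KL}\le\chi^2$. Hence $\mathbb E\,\mathrm{KL}(\hat\rho\|\rho_E)\le HSA/N$.

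**Skewing the Divergence.** For $0<\delta<1$, the partial derivatives of $\mathrm{KL}(\rho\|(1-\delta)\rho_E+\delta\rho)$ in $\rho_E$ lie in $[-1/\delta,0]$. If this divergence replaces reverse KL, plugging in the empirical distribution of $N$ draws from $\rho_E$ loses at most $(2\beta/\delta)\sqrt{SA/N}$ in expected objective value.

## B Section 2 Details

**Proof of Fact 2.1.** A maximiser exists by upper semicontinuity. We may assume that $\mathcal J_\nu(\rho)$ is finite. Let $\rho_v=(1-v)\rho_\nu^\star+v\rho$. Expanding the KL term and using the concavity of $\mathcal H$,
$$\mathcal J_\nu(\rho_v)\ge(1-v)\big[\mathcal J_\nu(\rho^\star_\nu)+\beta\mathrm{KL}(\rho^\star_\nu\|\rho_v)\big]+v\big[\mathcal J_\nu(\rho)+\beta\mathrm{KL}(\rho\|\rho_v)\big].$$
The left side is at most $\mathcal J_\nu(\rho^\star_\nu)$. Drop the first divergence, divide by $v$, and let $v\to0$. This gives (1), and hence uniqueness.

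The two bounds by $\log A$ follow from $\mathcal H\le\log A$ and $\mathcal J^\star\ge\mathcal J(\rho_E)\ge0$. The Donsker–Varadhan inequality gives $\mathcal G(r)\ge\mathcal J^\star$, and (2) follows. ∎

## C Section 3 Proofs

Consider a policy that plays go at $s_k$ with probability $u_k$. Put
$$f_k=\prod_{j<k}\gamma p_j,\qquad Q_k=\prod_{j<k}u_j,\qquad q_k=Q_k(1-u_k)\ \ (k\le n),\qquad q_{n+1}=Q_{n+1}.$$
Then $q$ is a probability vector. Let $Z_k$ consist of the pairs at $z_k$, together with $(s_k,\text{stop})$ if $k\le n$. The occupancy satisfies
$$\rho(Z_k)=\kappa f_kq_k,\qquad\rho(s_k,\text{go})=\kappa f_kQ_{k+1}/H.\tag{5}$$

**Proof of Proposition 3.1.** Let $\delta$ be small, $H\ge\delta^{-2}$, $n=\lceil\delta H\rceil$ and $\kappa=1/2$. Put $\ell_k=2^k/\delta$. Choose the $p_k$ so that $f_k=1/(\beta\ell_k)$ for $1\le k\le n$. Set $p_n=0$ and delete $z_{n+1}$.

The first expert has $Q_k=e^{-\ell_k}$ for $1\le k\le n+1$. It is uniform in the pool and plays a fixed action at each $z_k$. The second expert has $H\ell_{n+1}$ in place of $\ell_{n+1}$. They differ only at $s_n$, by at most $e^{-\ell_n}\le\exp(-2^{\delta H})$.

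Both optimal policies copy the expert at absorbing states, so we consider only such policies. Write $u=u_0$. Below, $\beta$ is fixed, and $o(1)$ tends to zero with $\delta$, uniformly in $H$ and the policy. We use (5) and $|v\log v|\le1$ on $[0,1]$.

- For $1\le k\le n$, the set $Z_k$ contributes $q_k/2+O(f_k)$ to $\beta\mathrm{KL}$. Also $\sum_{k\ge1}f_k=O(\delta)$.
- For the first expert, the go pairs contribute $O((\ell_1+n)/H)=O(\delta)$ in total. For the second, the last go pair contributes a further $q_{n+1}+o(1)$.
- The set $Z_0$ has mass $(1-u)/2$, and the pool has mass $(1+u)/2+o(1)$. Both experts give each of them mass $1/2+o(1)$.
- The entropy is $\frac{1+u}2\log2+o(1)$.

The two objectives are therefore
$$\mathcal J=F(u)-\tfrac12\sum_{k=1}^nq_k+o(1),\qquad\mathcal J'=\mathcal J-q_{n+1}+o(1),$$
where
$$F(u)=\tfrac{1+u}2\log2-\tfrac\beta2\big[(1+u)\log(1+u)+(1-u)\log(1-u)\big].$$
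Given $u$, the only constraint on $q_1,\dots,q_{n+1}\ge0$ is that they sum to $u$. The best values are thus $F(u)+o(1)$ and $F(u)-u/2+o(1)$.

The function $F$ is strictly concave, with maximiser $(2^{1/\beta}-1)/(2^{1/\beta}+1)$. Since $F'(0)=\frac12\log2<\frac12$, the function $F(u)-u/2$ has unique maximiser $0$. Take $\delta$ small enough and $c=\delta^2$. ∎

**Proof of Fact 3.3.** The maximum in (3) increases continuously from $0$ to $1$ with $\alpha$. It is attained at $v=1/\lambda$ and equals $\alpha/((1+\alpha)\lambda)$. At $\alpha=1/3$, this is $27/256>0.1$, so $\alpha<1/3$. Now $\lambda/H=\alpha/(1+\alpha)$, $\;\vartheta\lambda=1/(1+\alpha)$, and $\alpha H=(1+\alpha)^{1+1/\alpha}$. The numerical bounds follow because $(1+\alpha)^{1/\alpha}$ decreases and $(1+\alpha)^{1+1/\alpha}$ increases, both starting from $e$. ∎

**Proof of Theorem 3.4.** We choose a policy $\pi^\star$ first, and then build an instance for which it is optimal.

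*Step 1: Construction.* Let $K\ge1$ be an absolute constant, fixed in Step 4. We may assume $T\ge26K$. Put
$$t_0=-\frac1{10\beta},\qquad t_k=\frac{\lambda^{k-1}}\beta\quad(k\ge1).$$
Let $n$ be least with $t_n\ge T$. Let $m$ be the least positive integer with $K\vartheta^{m-n}\le t_n/8$. Then $m<n$. Since $1/\vartheta>\lambda$,
$$K\vartheta^{m-k}\le t_k/8\qquad(m\le k\le n).\tag{6}$$
In particular $t_m\ge8$, so $m\ge2$. Minimality of $m$ and the identity $\vartheta^{n-1}=(\beta t_n)^{-1-\alpha}$ give
$$\vartheta^m>\frac{\vartheta^{n+1}t_n}{8K}\ge\frac{T^{-\alpha}}{CK\beta^2}.\tag{7}$$

The go probabilities of $\pi^\star$ are
$$u_0=\frac1{13},\qquad u_k=\frac{1+t_k}{13+t_k}\ \ (1\le k<m),\qquad u_m=\frac12,\qquad u_k=1-e^{-K\vartheta^{m-k}}\ \ (m<k\le n).$$
The first expert plays go with probability $e_k=u_k\exp(t_k-t_{k+1})$.

Both policies are uniform at all absorbing states except $z_0$. There the expert plays a fully supported distribution $v$ with
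$$(1+\beta)\log\sum_av_a^{\beta/(1+\beta)}=\log2-\tfrac12.$$
Such a $v$ exists because the left side ranges over $(0,\log2]$. We set $\pi^\star(a|z_0)\propto v_a^{\beta/(1+\beta)}$.

For $0\le k\le n$, define $M_k=-\log(1-u_k)$ and
$$d_k=\log\frac{1-e_k}{1-u_k}=\log\Big(1+\frac{u_k}{1-u_k}\big(1-e^{t_k-t_{k+1}}\big)\Big)\in[0,M_k],$$
$$w_k=t_k-d_k+\frac{\log2-M_k}{\beta H}+\frac\gamma{2\beta}\mathbf 1\{k=0\}.$$
Set $w_{n+1}=t_{n+1}$, and define the dynamics by
$$\gamma p_k=\frac1{w_{k+1}}\Big(w_k-\frac{t_{k+1}}H-\frac{\log(2u_k)}{\beta H}\Big).\tag{8}$$

*Step 2: The dynamics are valid.* For $k\ge1$ we have $1/(\beta H)\le t_k/10$, so $w_k\le1.07t_k$.

For $1\le k<m$,
$$d_k\le\frac{1+t_k}{12}\min\{1,(\lambda-1)t_k\}\le\frac{\lambda t_k}{12},\qquad\log2-M_k\ge-\frac{t_k}{13}.$$
For $m\le k\le n$, (6) gives $d_k\le M_k\le t_k/8$. In both cases, $\beta H\ge10$ yields $w_k\ge0.76t_k$.

For $k\ge1$, we use $1/13\le u_k\le1$ and $\lambda/H<1/4$. The bracket in (8) lies in $[0.44t_k,1.26t_k]$, while $w_{k+1}\in[1.8t_k,2.92t_k]$.

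For $k=0$, the bracket multiplied by $\beta$ is
$$-0.1-\beta d_0+\gamma/2+(\log12-1)/H.$$
Since $0\le\beta d_0\le1.1/12$, this lies in $[0.25,0.55]$. Also $\beta w_1\in[0.76,1.07]$. Hence
$$1/8\le\gamma p_k\le3/4\qquad(0\le k\le n),\tag{9}$$
and in particular $0<p_k<1$.

*Step 3: The policy $\pi^\star$ is optimal.* Let $\rho^\star$ be its occupancy. The log-ratio $\log(\rho^\star/\rho_E)$ equals $t_{k+1}-t_0$ at $(s_k,\text{go})$, and $t_k-t_0-d_k$ at $(s_k,\text{stop})$.

The ratio of the pool masses is $1$ at $\kappa=0$. At $\kappa=1$ it is at least $e^{t_1-t_0}$, because all flow into the pool comes from go pairs. Choose $\kappa\in(0,1)$ so that it equals $e^{-t_0}$. The ratio is at most $1/(1-\kappa)$, so $\kappa\ge1/(20\beta)$.

Define $w(\text{pool})=0$ and $w(s_k)=w_k$ for $k\le n+1$. For $k\le n$, define $w(z_k)=t_k-d_k+\mathbf 1\{k=0\}/(2\beta)$. Then every pair satisfies
$$\log\frac{\rho^\star(s,a)}{\rho_E(s,a)}+t_0+\frac{\log(2\pi^\star(a|s))}\beta=H\Big(w(s)-\gamma\sum_{s'}\mathcal P(s'|s,a)w(s')\Big).$$
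At stop pairs this is the definition of $w_k$, and at go pairs it is (8). At $z_0$ it follows from
$$\log\frac{\pi^\star(a|z_0)}{v_a}+\frac{\log(2\pi^\star(a|z_0))}\beta=\frac1{2\beta}.$$
At the other absorbing states, both sides equal $w(s)$.

By the flow constraints, the right side has the same mean under every $\rho\in\varrho$. So any policy $\pi$, with occupancy $\rho$, satisfies
$$\mathcal J(\rho^\star)-\mathcal J(\rho)=\sum_s\rho(s)\,\mathrm{KL}(\pi(\cdot|s)\|\pi^\star(\cdot|s))+\beta\,\mathrm{KL}(\rho\|\rho^\star).\tag{10}$$

*Step 4: The masses decay at rate $\vartheta$.* For $k\le n$ with $t_k\ge1$, put
$$\bar w_k=t_k-\Big(1+\frac1{\beta H}\Big)M_k\mathbf 1\{k>m\}.$$
Then $|w_k-\bar w_k|\le2\log(2+t_k)$. For $k\le m$, this holds because $d_k\le M_k\le\log(2+t_k)$. For $k>m$, it holds because $d_k=M_k+\log(1-e_k)$ and $e_k\le1/e$.

For $k\notin\{m,n\}$, (4) gives $\bar w_k=t_{k+1}/H+\vartheta\bar w_{k+1}$. Comparing with (8),
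$$|\gamma p_k-\vartheta|\le C\log(2+t_k)/t_k.$$
The $t_k$ at least double at each step. Using (9), which also handles $k=m$ and $k=n$, we obtain
$$\sum_{k\le n:\;t_k\ge1}|\log(\gamma p_k/\vartheta)|\le C_1,$$
where $C_1$ is absolute and independent of $K$. Fix $K=24e^{C_1}$. With (6) and (9), this gives
$$f_kM_k\ge24f_m\quad(m<k\le n),\qquad f_{n+1}t_n\ge f_nM_n\ge24f_m.\tag{11}$$

At most $2+\log_2\beta$ indices have $t_k<1$. Each has $\gamma p_k\ge1/8$ and $u_k\ge1/13$. Over the other indices $k<m$, we have $\sum\log(1/u_k)\le\sum12/t_k\le24$. With (7), this yields
$$\mu:=\kappa f_mQ_m\ge\kappa f_mQ_m^2\ge(2\beta)^{-C}T^{-\alpha}.\tag{12}$$

*Step 5: The second expert.* Replace $e_n$ by $e_n^2$, noting that $e_n\le e^{-t_n}\le e^{-T}$. The new objective is $\mathcal J'(\rho)=\mathcal J(\rho)+\beta\langle\rho,\Delta\rangle$, where $\Delta=\log(\rho_{E'}/\rho_E)$.

On $(s_n,\text{go})$ and $Z_{n+1}$, we have $\Delta=\log e_n\le-t_n$. On $Z_n$, we have $\Delta=\log(1+e_n)$. The expert's pool mass falls by at most $\kappa e_n$, from a value of at least $\kappa e_0\gamma(1-p_0)\ge\kappa/C$. Elsewhere $\Delta=0$. Thus, outside $(s_n,\text{go})$ and $Z_{n+1}$,
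$$|\Delta|\le Ce^{-T}\le\mu/2.$$
The last step uses (12) and $T\ge C\log(2\beta)$ with a large enough constant.

Let $\rho^\dagger$ be the occupancy obtained from $\pi^\star$ by setting $u_m=0$. Occupancies are affine in $u_m$, so $\rho^\dagger\le2\rho^\star$. Therefore
$$\mathrm{KL}(\rho^\dagger\|\rho^\star)\le\chi^2(\rho^\dagger\|\rho^\star)\le\|\rho^\dagger-\rho^\star\|_1\le\mu.$$
The first term of (10) is $\mu\log2/H$, so $\mathcal J^\star-\mathcal J(\rho^\dagger)\le2\beta\mu$.

Let $\rho'$ maximise $\mathcal J'$, and let $q'$ be its vector in (5). Combining $\mathcal J'(\rho')\ge\mathcal J'(\rho^\dagger)$ with (10) gives
$$\mathrm{KL}(\rho'\|\rho^\star)+\kappa t_nf_{n+1}q'_{n+1}\le3\mu.\tag{13}$$

The function $a\log(a/b)-a+b$ is nonnegative, and it is at least $aM-be^M$ for every $M$. Merge the pairs in each $Z_k$, apply this bound with $M=M_k$ for $m<k\le n$, and discard the other terms. Since $q_ke^{M_k}=Q_k\le Q_m$ and $\sum_{k>m}f_k\le3f_m$,
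$$\mathrm{KL}(\rho'\|\rho^\star)\ge\kappa\sum_{m<k\le n}f_kM_kq'_k-3\mu.$$
By (11) and (13), $\sum_{k>m}q'_k\le Q_m/4$. On the other hand, $\sum_{k>m}q_k=Q_m/2$. Hence $\sum_{k\le m}|q_k'-q_k|\ge Q_m/4$, and Cauchy–Schwarz gives
$$h^2(\rho^\star,\rho')\ge\kappa f_m\sum_{k\le m}\big(\sqrt{q_k'}-\sqrt{q_k}\big)^2\ge\frac{\kappa f_mQ_m^2}{64}.$$
Now apply (12). The chain has $2n+4\le C\log(\beta T)$ states. ∎

## D Section 4 Proofs

**Proof of Lemma 4.2.** Let $g$ be the minimum of the left side over $\tilde\rho\in\varrho$. Put $L=\frac12\log(1/\eta)$, $\;\xi=2e^L\eta$, and $\eta'=-\log(1-\eta)$. Since $L\ge6\Lambda$ and $\Lambda>2$,
$$\beta HL^2\xi\le1,\qquad\beta H\eta'\le1.\tag{14}$$
Let $\pi^\circ$ be the policy obtained by normalising $\underline\pi$. Then $\underline\pi\le\pi^\circ\le e^{\eta'}\underline\pi$.

On the support of $\rho^\star$, define $y=\log(\rho^\star/\rho_E)$. Let $R(\ell)=\langle\rho^\star,y\mathbf 1\{y>\ell\}\rangle$. We have $\langle\rho^\star,e^{-y}\rangle\le1$. The function $y-1+e^{-y}$ is nonnegative, and it exceeds $y/2$ for $y\ge2$. So Fact 2.1 gives
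$$\beta R(\ell)\le2\log A\qquad(\ell\ge2).\tag{15}$$

*Step 1: A coarse bound.* The occupancy $\rho^\circ$ of $\pi^\circ$ has the same support as $\nu$. The log-sum inequality gives $\mathrm{KL}(\rho^\circ\|\nu)\le\eta'+\gamma\mathrm{KL}(\rho^\circ\|\nu)$. Hence $\mathcal J_\nu(\rho^\circ)\ge-1$. Also $\rho^\circ\ge\nu$, so $\|\rho^\circ-\rho_E\|_1\le2\eta$. Fact 2.1 and the triangle inequality for $h$ yield
$$g\le C\log A.\tag{16}$$

*Step 2: The truncated policy.* Call a pair $x$ *bad* if $\nu(x)<\rho_E(x)/2$. Bad pairs have $\rho_E$-mass at most $2\eta$. Those with $y\le L$ therefore have $\rho^\star$-mass at most $\xi$.

Fix $\ell\in[\Lambda,L]$. Run the optimal policy, with pairs $x_t=(s_t,a_t)$. Let $Y_t=\max\{y(x_t),0\}$ and $Y_{-1}=0$. Let $\tau$ be the first time at which $x_t$ is bad or $Y_t>\ell$. Terms containing $\gamma^\tau$ are zero when $\tau=\infty$.

The truncated policy discards $a_\tau$ and follows $\pi^\circ$ from $s_\tau$ onwards. Its occupancy $\tilde\rho$ satisfies the flow constraints, so it lies in $\varrho$. Split both occupancies into the contributions from times before $\tau$ and from $\tau$ onwards:
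$$\rho^\star=\rho^-+\rho^+,\qquad\tilde\rho=\rho^-+\tilde\rho^+.$$
Both $\rho^+$ and $\tilde\rho^+$ have mass $\zeta=\mathbb E\gamma^\tau$. By (14) and (15),
$$\beta\zeta\le\beta H\big(\rho^\star(y>\ell)+\xi\big)\le3H\log A/\ell.\tag{17}$$

Let $B(\zeta)$ be the binary entropy. Conditioning on which of the two parts a pair came from lowers the conditional entropy of the action by an amount in $[0,B(\zeta)]$. Hence
$$\mathcal H(\rho^\star)-\mathcal H(\tilde\rho)\le\zeta\log A+B(\zeta).\tag{18}$$
Splitting $\nu=(1-\zeta)\nu+\zeta\nu$ and applying the log-sum inequality,
$$\mathrm{KL}(\tilde\rho\|\nu)\le\mathrm{KL}(\rho^-\|\nu)+\mathrm{KL}(\tilde\rho^+\|\nu)+B(\zeta).\tag{19}$$
We also have $h^2(\tilde\rho,\rho^\star)\le2\zeta$. With $v=\log(\beta\ell)\ge0$, we have $B(\zeta)\le\zeta(v+1)+e^{-v}$.

*Step 3: The saving before the switch.* On the support of $\rho^-$, we have $\rho^-\le\rho^\star\le e^L\rho_E$. These pairs are not bad, so $\log(\rho_E/\nu)\le2(\rho_E-\nu)_+/\rho_E$. Thus
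$$\mathrm{KL}(\rho^-\|\nu)\le\langle\rho^-,y\rangle+\xi.$$
All the mass of $\rho^\star$ on $\{y>\ell\}$ belongs to $\rho^+$. On the other pairs, use $-y\le v+e^{-y-v}$ to bound $-\langle\rho^+,y\rangle$. This gives
$$\mathrm{KL}(\rho^-\|\nu)\le\mathrm{KL}(\rho^\star\|\rho_E)-R(\ell)+\zeta v+e^{-v}+\xi.\tag{20}$$

*Step 4: The cost after the switch.* Let $\sigma(s)=(1-\gamma)\mathbb E[\gamma^\tau\mathbf 1\{s_\tau=s\}]$. The contribution of $\tau=0$ is at most $(1-\gamma)\mu_0(s)$. A pair $x=x_{\tau-1}$ is never bad, so its contribution is at most
$$\gamma\rho^\star(x)\mathcal P(s|x)\le2e^{y(x)}\gamma\nu(x)\mathcal P(s|x).$$
Compare these contributions with the corresponding terms of $\nu_{\rm in}$. The log-sum inequality gives
$$H\,\mathrm{KL}(\sigma\|\nu_{\rm in})\le\mathbb E[\gamma^\tau Y_{\tau-1}]+\zeta\log2.$$

Write $\tilde\rho^+=\sum_{j\ge0}\sigma_j$, where $\sigma_j$ is the contribution of time $\tau+j$. Its mass is $c_j\zeta$, with $c_j=(1-\gamma)\gamma^j$. By the log-sum inequality again,
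$$\mathrm{KL}(\sigma_0\|\nu)\le\mathrm{KL}(\sigma\|\nu_{\rm in})+c_0\zeta\eta',\qquad\mathrm{KL}(\sigma_{j+1}\|\nu)\le\gamma\mathrm{KL}(\sigma_j\|\nu)+c_{j+1}\zeta\eta'.$$
Summing gives $\sum_j\mathrm{KL}(\sigma_j\|\nu)\le H\mathrm{KL}(\sigma\|\nu_{\rm in})+H\zeta\eta'$. Finally, split $\nu=\sum_jc_j\nu$ and use $\sum_jc_j\log(1/c_j)\le1+\log H$. We obtain
$$\mathrm{KL}(\tilde\rho^+\|\nu)\le\mathbb E[\gamma^\tau Y_{\tau-1}]+\zeta(\log H+3).\tag{21}$$

*Step 5: Averaging over thresholds.* Define
$$U(\ell)=\sum_{t\ge0}\gamma^t\,\mathbb E\big[Y_{t-1}\mathbf 1\{Y_{t-1}\le\ell<Y_t\}\big].$$
We always have $Y_{\tau-1}\le\ell$. If also $Y_\tau\le\ell$, then $x_\tau$ is bad and $y(x_\tau)\le L$. Hence $\mathbb E[\gamma^\tau Y_{\tau-1}]\le U(\ell)+LH\xi$. Combining (14) and (17)–(21), and using $\beta e^{-v}=1/\ell$,
$$g\le\beta\big(U(\ell)-R(\ell)\big)+CH\log A\,\frac{\Lambda+\log\ell}\ell.\tag{22}$$

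Integrate (22) over $[\Lambda,L]$ against $\alpha\ell^{\alpha-1}d\ell$. Since $\alpha H<3.2$ and $\alpha<1/3$, the last term contributes at most $C\Lambda^\alpha\log A$.

By (3), $a(b^\alpha-a^\alpha)\le(1-\gamma)b^{1+\alpha}$ for all $a,b\ge0$. Apply this with $a=Y_{t-1}$ and $b=\min\{Y_t,L\}$. Only times with $Y_t>\Lambda$ contribute, so
$$\int_\Lambda^LU(\ell)\,\alpha\ell^{\alpha-1}d\ell\le\big\langle\rho^\star,\;y\min\{y,L\}^\alpha\mathbf 1\{y>\Lambda\}\big\rangle=\int_\Lambda^LR(\ell)\,\alpha\ell^{\alpha-1}d\ell+\Lambda^\alpha R(\Lambda).$$
With (15), this yields $g(L^\alpha-\Lambda^\alpha)\le C\Lambda^\alpha\log A$. Adding $\Lambda^\alpha$ times (16) gives $g\le C(\Lambda/L)^\alpha\log A$. ∎

**Proof of Theorem 4.3.** Apply Lemma 4.2 with $\nu=\rho_{E'}$. By (1), $\mathcal J_\nu(\tilde\rho)\le\mathcal J'^\star-\beta h^2(\tilde\rho,\rho')$. The triangle inequality for $h$ then gives
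$$\mathcal J^\star-\mathcal J'^\star+\tfrac\beta2h^2(\rho^\star,\rho')\le C\omega(\eta).$$
Exchanging the two experts gives the other sign. ∎

## E Section 6 Proofs

**Proof of Theorem 6.2.** Apply Theorem 3.4 with $T=C\log(2\beta N)$, where the constant is large enough that $2Ne^{-T}\le1/3$. Each trajectory visits $s_n$ at most once, so the data contain at most $2N$ actions there. The two data distributions are therefore within total variation distance $1/3$.

The open Hellinger balls of radius $h(\rho^\star,\rho')/2$ around the two optima are disjoint. The probabilities that the learner misses the correct ball thus sum to at least $2/3$. Under one of the experts, its squared Hellinger error is at least $h^2(\rho^\star,\rho')/4$ with probability at least $1/3$. The claim follows from $T\le C\beta\log N$ and (2). ∎

**Proof of Theorem 6.3.** From each trajectory, take the pair at an independent time $t$, chosen with probability $(1-\gamma)\gamma^t$. This gives $N$ independent draws from $\rho_E$. Let $\hat\rho_E$ be their empirical distribution. Let $\hat\pi_E$ be the empirical policy from the per-state samples.

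Put $b=\sqrt{\log(4SAN)/(2N)}$. By Hoeffding's inequality, with probability at least $1-1/N$, every entry of both estimates is within $b$ of its mean. We work on this event. Put $\delta=N^{-1/6}$. For a large enough constant in the condition on $N$,
$$2HSAb\le\delta^2,\qquad3\delta\le e^{-12\Lambda},\qquad2\beta SA\delta\le N^{-1/12}.$$

*The policy.* Set $\underline\pi=(\hat\pi_E-b)_+$, and define $\nu$ by the equations in Assumption 4.1. Then $\underline\pi\le\pi_E$, so $\nu\le\rho_E$ and $\mathcal J\ge\mathcal J_\nu$.

Each row of $\underline\pi$ has mass at least $1-2Ab$. Summing the equations for $\nu$ gives $1-\|\nu\|_1\le2HAb$. So $\nu$ is a $\delta^2$-surrogate. By Lemma 4.2, the maximiser $\hat\rho$ of $\mathcal J_\nu$ satisfies
$$\mathcal J(\hat\rho)\ge\mathcal J_\nu(\tilde\rho)\ge\mathcal J^\star-C\omega(\delta^2).$$

*The reward.* Let $\rho_1\in\varrho$ be closest to $\hat\rho_E$ in $\ell_1$. Then $\|\rho_1-\rho_E\|_1\le\delta^2$. For each pair $x$, choose an occupancy that maximises $\rho(x)$, and let $\rho_2$ be the average of these occupancies. Then $\rho_2>0$, and $\rho\le SA\,\rho_2$ for all $\rho\in\varrho$.

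Put $\bar\nu=(1-\delta)\rho_1+\delta\rho_2$. This is an occupancy within $\ell_1$ distance $3\delta$ of $\rho_E$. Let $\bar\rho$ maximise $\mathcal J_{\bar\nu}$. Applying (1) at $\rho=\bar\nu$ shows that $\bar\rho>0$. Define $\hat r=\beta\log(\bar\nu/\bar\rho)$.

For every $\rho\in\varrho$, (1) and Theorem 4.3 give
$$\mathcal H(\rho)+\langle\rho,\hat r\rangle=\mathcal J_{\bar\nu}(\rho)+\beta\mathrm{KL}(\rho\|\bar\rho)\le\mathcal J_{\bar\nu}(\bar\rho)\le\mathcal J^\star+C\omega(3\delta).$$
Moreover, $e^{-\hat r/\beta}=\bar\rho/\bar\nu\le SA/\delta$ and $\rho_1\le\bar\nu/(1-\delta)$. Therefore
$$\langle\rho_E,e^{-\hat r/\beta}\rangle\le\frac1{1-\delta}+SA\delta\le1+2SA\delta.$$
Thus $\mathcal G(\hat r)\le\mathcal J^\star+C\omega(3\delta)+N^{-1/12}$. Combining the policy and reward bounds gives $\mathrm{SPR}(\hat r,\hat\rho)\le C\omega(1/N)$.

Finally, $\bar\rho$ depends only on the trajectories, and Theorem 4.3 gives $\beta h^2(\bar\rho,\rho^\star)\le C\omega(1/N)$. ∎

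**Proof of Corollary 6.4.** Choose $c$ small and then $C$ large. The class then satisfies the condition of Theorem 6.3 and contains the instance of Theorem 6.2. The factor $\Lambda^\alpha$ is bounded uniformly in $\gamma$, which proves the first claim.

For the second claim, apply Theorem 6.2 with sample size $N_0=\lfloor\exp(e^H)\rfloor$. By (4), $(\log N_0)^{-\alpha}\ge e^{-\alpha H}\ge e^{-3.2}$. A learner with fewer samples is a special case. ∎
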